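\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tabularx,booktabs}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\ub}{\operatorname{ub}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}

\begin{document}
\title{Relocating Refugees One Jump at a Time:\\
Koml\'os and Beck--Fiala Theorems for Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relocating Refugees One Jump at a Time}
\institute{}
\maketitle

\begin{abstract}
[Schierreich; arXiv~'23] studied refugee housing in which every inhabitant bounds the number of refugees next door, and proposed extending the model with jumps to empty houses. Even a central planner may be unable to turn one acceptable housing into another by single jumps without exceeding some bound. We determine the worst-case excess up to a constant factor. If every house has at most $d$ neighbouring inhabitants, then any two acceptable housings of equal size are linked by jumps that never exceed a bound by more than $\Oh{\sqrt d}$, whatever the size of the city, and $\Omega(\sqrt d)$ is sometimes necessary. This existence result does not limit the number of jumps. With excess $\Oh{d\log(2/\eps)}$, we find in polynomial time a sequence with at most $1+\eps$ jumps, on average, per house to be vacated.

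Both results come from theorems on general linear systems. In particular, if the columns of $A$ have Euclidean norm at most one, then any two $0/1$ solutions of $Az\le b$ are linked by single flips that violate no inequality by more than an absolute constant. This strengthens the recently proved Koml\'os conjecture from one point to a whole path.
\end{abstract}

\section{Introduction}

More than 100 million people had been forced from their homes by 2022~\cite{UNHCR}, and deciding where they should live has become a subject of algorithmic research. Matching mechanisms distribute refugees among host communities~\cite{DKT}. Knop and Schierreich~\cite{KS} modelled the next step, in which a community assigns the newcomers to its empty houses. The city is a graph, some of its vertices are occupied by inhabitants, and each inhabitant cares about the number of refugees in adjacent houses.

Schierreich~\cite{Sch} argued that a realistic inhabitant simply declares an upper-bound on this number. He showed that deciding whether all bounds can be met is \textsf{NP}-complete even on planar graphs of maximum degree three, and went on to study housings that exceed the bounds slightly. His paper closes by calling for models in which agents swap or jump to empty houses.

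Any such model meets a basic obstacle. Suppose that a community wants to replace its present housing by a better one, and that both respect all inhabitants. Refugees move one at a time, and each needs a home throughout. Every possible move may then exceed somebody's bound, and deciding whether the change can be made without any excess is \textsf{PSPACE}-complete (see Section~\ref{sec:model}). If a planner cannot reach the better housing, then no jump dynamics that respects the bounds can reach it either. So how much temporary tolerance must be asked of each inhabitant? In particular, does the amount grow with the size of the city?

\paragraph{Our Contribution.}
We show that it does not grow, provided that every house has at most $d$ neighbouring inhabitants. An inhabitant may have arbitrarily many neighbouring houses and an arbitrary upper-bound. Let two inhabitants-respecting housings of the same size be given, and let $n$ be the number of houses to be vacated. We prove the following.
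\begin{enumerate}
\item The housings are linked by jumps during which no upper-bound is exceeded by more than $\Oh{\sqrt d}$ (Theorem~\ref{thm:sqrt}). Some instances require $\Omega(\sqrt d)$ (Proposition~\ref{prop:lower}). The upper bound is an existence result with a large constant, and it gives no useful bound on the number of jumps.
\item For every $\eps\in(0,1]$, a sequence of at most $(1+\eps)n$ jumps with excess $\Oh{d\log(2/\eps)}$ can be found in polynomial time. Here it suffices that the topology is $d$-degenerate (Theorem~\ref{thm:short}).
\item On planar topologies, exactly $n$ jumps and excess $15$ suffice (Theorem~\ref{thm:planar}).
\end{enumerate}

The first two results are instances of general theorems. Take any two $0/1$ solutions of a system $Az\le b$. If the columns of $A$ have Euclidean norm at most one, then the solutions are joined by a path in the hypercube on which every inequality holds up to an absolute constant (Theorem~\ref{thm:komlos}). This is our main result. It implies the Koml\'os conjecture, proved in 2026 by Guo, Fang, and Lu~\cite{GFL1}, which provides just one point of such a path. If the columns have $\ell_1$-norm at most one, as in the Beck--Fiala theorem~\cite{BF}, then the path can be found efficiently and within a factor $1+\eps$ of the Hamming distance, with violation $\Oh{\log(2/\eps)}$ (Theorem~\ref{thm:bf}).

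\paragraph{Related Work.}
The closest results concern the \emph{Steinitz problem}, where vectors with sum zero must be ordered so that all partial sums are small; see~\cite{BN}. Chobanyan~\cite{Cho} reduced it to \emph{prefix discrepancy}, for which Banaszczyk~\cite{Ban} proved the bound $\Oh{\sqrt{\log N}}$ in the maximum norm for $N$ Euclidean unit vectors. In our setting, this route gives excess $\Oh{\sqrt{d\log N}}$ on instances of size $N$, with each refugee moving at most once. Altschuler and Tikhomirov~\cite{AT} obtain prefix discrepancy $\Oh{\sqrt d}$ for $d$-sparse vectors once $d$ is slightly more than logarithmic in $N$. A constant bound on prefix discrepancy was conjectured for $\ell_1$-bounded vectors in~\cite{BRS}, and for Euclidean unit vectors it was refuted by Kintali~\cite{Kin}. Our paths may undo earlier steps, and we use this freedom to remove the dependence on $N$. We know of no earlier bound depending on $d$ alone, even with unlimited jumps. Gupta et al.~\cite{GGKKS} also allow signs to be revised, but their problem is online and a single update may change many signs.

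Our proof of Theorem~\ref{thm:komlos} is self-contained, but it borrows from recent work on the Koml\'os problem~\cite{BJ,GFL1,GFL2,KL}. Slacks corrected by an energy term, and the freezing of the few dangerous rows, come from Bansal and Jiang~\cite{BJ}. As we recall it, controlling such barriers through the spectrum of a Gram matrix is the idea behind the signing algorithm of Guo, Fang, and Lu~\cite{GFL2} and its follow-ups. We claim no novelty for this kind of potential. Our contribution is a version with safe directions in more than half of the dimensions, together with an argument that uses them to round a whole path. Pushing a path into lower and lower faces is modelled on the deformation theorem of Federer and Fleming~\cite{FF}. Theorem~\ref{thm:bf} combines the rounding of~\cite{BF} with recursive halving, a standard device, and an amortised count of undone steps.

Finally, strategic jumps are studied in Schelling games~\cite{AEGISV} and in network games with anonymous preferences~\cite{DESV}. Our jumps are chosen by a planner, as in combinatorial reconfiguration. There, spare capacity is known to help in particular problems such as bin packing~\cite{KKMN}.

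\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Logarithms denoted by $\log$ are binary. The all-ones vector is $\one$, inequalities between vectors are coordinatewise, and $a_i$ is the $i$-th row of a matrix $A=(a_{ij})$.

\subsection{Graph Theory}
A graph is \emph{$d$-degenerate} if each of its non-empty subgraphs has a vertex of degree at most $d$. If every subgraph has at most $d$ times as many edges as vertices, then the edges can be oriented in polynomial time so that all out-degrees are at most $d$~\cite{Hak}. This applies to $d$-degenerate graphs, to planar graphs with $d=3$, and to bipartite planar graphs with $d=2$.

\subsection{Refugee Housing}
We use the model of~\cite{Sch} and identify inhabitants with their vertices. A \emph{topology} is a bipartite graph $G$ whose parts are the \emph{inhabitants} $I$ and the \emph{houses} $V_U$. Edges inside a part would play no role. The \emph{house degree} of $G$ is the largest degree of a house. Each $h\in I$ has a non-negative integer \emph{upper-bound} $\ub(h)$. A \emph{housing} is a set $\pi\subseteq V_U$, and the \emph{load} of $h$ in $\pi$ is $|N_G(h)\cap\pi|$. The \emph{excess} of $h$ is $(|N_G(h)\cap\pi|-\ub(h))^+$. A housing is \emph{inhabitants-respecting} if every excess is zero.

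\subsection{The Cube}
A \emph{flip path} is a sequence of points of $\{0,1\}^N$ in which consecutive points differ in exactly one coordinate. Its \emph{length} is the number of steps. A \emph{face} $F$ of $[0,1]^N$ is obtained by fixing some coordinates to $0$ or $1$. The others are \emph{free}, and their number is the \emph{dimension} of $F$. Fixing one more coordinate gives a \emph{facet} of $F$, and $\partial F$ is the union of the facets. The \emph{interior} of $F$ is $F\setminus\partial F$.

\subsection{Eigenvalues}
We write $X\preceq Y$ if $Y-X$ is positive semidefinite. We use the following standard facts about real symmetric matrices~\cite{HJ,Kato}. Passing to a principal submatrix does not increase the largest eigenvalue $\lmax$. Among matrices with non-negative entries, $\lmax$ is non-decreasing in the entries, and it is a simple eigenvalue if all entries are positive. A simple eigenvalue depends smoothly on the matrix. If $M(t)$ is smooth and $M(0)$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ with orthonormal eigenvectors $v_1,\dots,v_n$, then at $t=0$
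\begin{equation}\label{eq:perturb}
\lambda_1'=v_1^\top M'v_1,\qquad
\lambda_1''=v_1^\top M''v_1+2\sum_{r\ge2}\frac{(v_r^\top M'v_1)^2}{\lambda_1-\lambda_r}.
\end{equation}

\section{The Model}\label{sec:model}

A \emph{jump} replaces a housing $\pi$ by $(\pi\setminus\{u\})\cup\{u'\}$, where $u\in\pi$ and $u'\in V_U\setminus\pi$. A \emph{relocation} is a sequence of housings, each obtained from the previous one by a jump. Its \emph{peak excess} is the largest excess of a single inhabitant in any of these housings. Note that~\cite{Sch} relaxes the sum of the excesses, whereas we give a guarantee to each inhabitant separately.

\medskip
\noindent\begin{tabularx}{\linewidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Refugee Relocation with Upper-Bounds}}\\\midrule
\emph{Input:} & A topology $G$, upper-bounds $\ub$, and inhabitants-respecting housings $\pi,\pi'$ with $|\pi|=|\pi'|$.\\
\emph{Task:} & Find a relocation from $\pi$ to $\pi'$ with small peak excess.\\
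\bottomrule
\end{tabularx}
\medskip

From now on, an \emph{instance} is an input of this problem. Every relocation needs at least $|\pi\setminus\pi'|$ jumps.

\begin{example}
Let $G$ be a cycle of length eight on which houses $u_1,u_2,u_3,u_4$ alternate with four inhabitants of upper-bound $1$. The only inhabitants-respecting housings of size two are $\{u_1,u_3\}$ and $\{u_2,u_4\}$. No jump joins them, so a relocation between them has peak excess at least $1$.
\end{example}

More generally, subdivide each edge of a graph by an inhabitant of upper-bound $1$, as in~\cite[Theorem~1]{Sch}. Relocations of peak excess zero are then exactly the token jumping sequences between independent sets. Deciding their existence is therefore \textsf{PSPACE}-complete, even on planar topologies of maximum degree three~\cite{HD,IKOSUY}. We next show that the excess we must allow grows with the house degree.

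\begin{proposition}\label{prop:lower}
For every $d\ge2$, there is an instance of house degree at most $d$ in which every relocation has peak excess greater than $\sqrt d/6$.
\end{proposition}
\begin{proof}
Let $N$ be the largest power of two with $N\le d+2$, so that $N\ge4$ and $N>d/2$. Take an $N\times N$ Hadamard matrix $H$ whose first row is $\one$. The houses are its columns. Let $\pi$ and $\pi'$ be the sets of columns in which the second row is $+1$ and $-1$, respectively. For each further row, create two inhabitants of upper-bound $N/4$. One is adjacent to the columns where this row is $+1$, and the other to the remaining columns. The house degree is $N-2$. By orthogonality, all loads in $\pi$ and in $\pi'$ equal $N/4$.

Every relocation contains a housing with $N/4$ houses from each of $\pi$ and $\pi'$. Let $z$ be its indicator vector. Then $\|Hz\|_2^2=N^2/2$, while $(Hz)_1=N/2$ and $(Hz)_2=0$. Hence $|(Hz)_r|\ge\sqrt N/2$ for some $r\ge3$. The loads of the two inhabitants of row $r$ sum to $N/2$ and differ by $|(Hz)_r|$. One of them therefore has excess at least $\sqrt N/4>\sqrt d/6$.\qed
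\end{proof}

We close the section by translating relocations into flip paths.

\begin{lemma}\label{lem:encode}
Consider an instance with $n=|\pi\setminus\pi'|$. Suppose that some edges are marked so that each house meets at most $d$ marked edges and each inhabitant meets at most $d'$ unmarked edges. In polynomial time, we can construct a matrix $A\in\{-1,0,1\}^{I\times[n]}$ with at most $2d$ non-zero entries per column and a vector $b$ such that
\begin{enumerate}
\item $z=0$ and $z=\one$ satisfy $Az\le b$, and
\item for $c\ge0$, every flip path from $0$ to $\one$ on which $Az\le b+c\one$ yields a relocation of the same length with peak excess at most $c+d'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi\setminus\pi'=\{u_1,\dots,u_n\}$ and $\pi'\setminus\pi=\{u'_1,\dots,u'_n\}$. A point $z\in\{0,1\}^n$ represents the housing obtained from $\pi$ by replacing $u_j$ with $u_j'$ whenever $z_j=1$. A flip is then a jump. Let $e(h,u)$ be $1$ if $hu$ is a marked edge and $0$ otherwise. Set $a_{hj}=e(h,u'_j)-e(h,u_j)$ and $b_h=(a_h\cdot\one)^+$, which gives the first item.

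Counted along marked edges, the load of $h$ at $z$ is its load in $\pi$ plus $a_h\cdot z$. If $a_h\cdot z\le b_h+c$, this is at most $c$ above the larger of its loads in $\pi$ and $\pi'$, and so at most $\ub(h)+c$. The unmarked edges add at most $d'$.\qed
\end{proof}

\section{Finding Relocations}

We first match Proposition~\ref{prop:lower} up to a constant factor. Then we turn to relocations that are short and can be computed efficiently, and finally to planar topologies.

\subsection{Smallest Excess}

\begin{theorem}\label{thm:komlos}
Let every column of $A\in\RR^{m\times N}$ have Euclidean norm at most $1$, let $b\in\RR^m$, and let $y,y'\in\{0,1\}^N$ satisfy $Ay\le b$ and $Ay'\le b$. Then there is a flip path from $y$ to $y'$ whose points all satisfy $Az\le b+10^6\cdot\one$.
\end{theorem}

The proof starts with the straight segment from $y$ to $y'$. For every face of the cube, we define a set of \emph{good} points, all of which nearly satisfy the system. We then deform the segment, through good points, into faces of smaller and smaller dimension. Throughout this subsection, $k=400^2$. Note that $|a_{ij}|\le1$ for all $i,j$.

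\paragraph{Clipped Rows.}
Let $F$ be a face and $U$ its set of free coordinates. For a row $i$, let $\tau_i^F$ be the largest $\tau\ge0$ with
\[
\sum_{j\in U}\min\{a_{ij}^2,\tau^2\}\ge k\tau^2 .
\]
Put $c^F_{ij}=\operatorname{sign}(a_{ij})\min\{|a_{ij}|,\tau_i^F\}$ for $j\in U$ and $c^F_{ij}=0$ otherwise. Let $q_i^F\in\RR^U$ have the entries $(c_{ij}^F)^2$. We omit the superscript when the face is clear. By continuity, the defining inequality is tight at $\tau_i$. Thus
\begin{equation}\label{eq:clip}
\sum_{j\in U}q_{ij}=k\tau_i^2,\qquad q_{ij}\le\tau_i^2,\qquad \sum_{i}q_{ij}\le1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:few}
|\{j\in U: |a_{ij}|>\tau_i\}|\le k-1,
\end{equation}
since otherwise a slightly larger $\tau$ would satisfy the defining inequality. Clearly, $\tau_i^{F'}\le\tau_i^F$ for faces $F'\subseteq F$. Row $i$ is \emph{heavy} in $F$ if $\tau_i>1$, and \emph{light} otherwise. By~\eqref{eq:clip}, at most $|U|/k$ rows are heavy.

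For $x\in F$, define
\[
L_i^F(x)=\max_{z\in F}\bigl(a_i\cdot z+c_i\cdot(x-z)\bigr),\qquad
E_i^F(x)=\frac1{\tau_i}\sum_{j\in U}q_{ij}\,x_j(1-x_j),
\]
with $E_i^F=0$ if $\tau_i=0$. The function $L_i^F$ is affine with gradient $c_i$. It evaluates the clipped row at $x$ and assumes the worst for the rest of the row. The \emph{slack} of row $i$ is
\[
s_i^F(x)=b_i+4k-L_i^F(x)-E_i^F(x)-2k\tau_i .
\]
If $\tau_i=0$, the slack is constant on $F$.

\begin{lemma}\label{lem:slack}
Let $x\in F$.
\begin{enumerate}
\item If $s_i^F(x)>0$, then $a_i\cdot x<b_i+4k$.
\item If $i$ is light in $F$ and $a_i\cdot x\le b_i+1$, then $s_i^F(x)\ge k/2$ and
$q_iq_i^\top/s_i^F(x)^4\preceq\frac18\diag(q_i)$.
\item If $x$ lies in a face $F'\subseteq F$, then $s_i^{F'}(x)\ge s_i^F(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice $z=x$ gives $L_i(x)\ge a_i\cdot x$, which proves the first item.

For the second, \eqref{eq:few} gives $L_i(x)-a_i\cdot x=\max_{z\in F}(a_i-c_i)\cdot(z-x)\le k-1$. Also $E_i(x)\le k\tau_i/4\le k/4$. So the slack is at least $4k-k-k/4-2k\ge k/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:clip}, we have $q_iq_i^\top\preceq k\diag(q_i)$, and $k/(k/2)^4\le1/8$.

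For the third, we drop the index $i$ and mark the quantities of $F'$ with primes. By~\eqref{eq:few} for $F'$, the vectors $c$ and $c'$ differ in fewer than $k$ coordinates of $U'$, and by at most $\tau-\tau'$ in each. For $z\in F'$, the vector $x-z$ is supported on $U'$. Hence $L'(x)\le L(x)+k(\tau-\tau')$. Next, let $X=\sum_{j\in U'}q'_jx_j(1-x_j)$. If $\tau'>0$, then $X\le k\tau'^2$ and $E(x)\ge X/\tau$, so
\[
E'(x)-E(x)\le X\Bigl(\frac1{\tau'}-\frac1\tau\Bigr)\le k(\tau-\tau').
\]
The resulting bound on $E'(x)-E(x)$ is trivial if $\tau'=0$. The last term of the slack gains $2k(\tau-\tau')$, which pays for both losses.\qed
\end{proof}

\paragraph{Good Points.}
Let $F$ have positive dimension. At points $x\in F$ where all light rows have positive slack, define a $U\times U$ matrix and a potential by
\begin{align*}
M^F(x)&=\sum_{i\text{ light}}\frac{q_iq_i^\top}{s_i(x)^4}
+\frac18\sum_{i\text{ heavy}}\diag(q_i)+\frac{\one\one^\top}{8N},\\
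\Phi^F(x)&=\lmax\bigl(M^F(x)\bigr)+\frac1{2N}\sum_{j\in[N]}x_j(1-x_j).
\end{align*}
The last term of $\Phi^F$ lies in $[0,1/8]$. All entries of $M^F(x)$ are positive, so $\Phi^F$ is smooth where it is defined. We call $x$ \emph{good} for $F$ if
\[
a_i\cdot x<b_i+1\ \text{ for heavy }i,\qquad
s_i(x)>0\ \text{ for light }i,\qquad\text{and}\qquad\Phi^F(x)<1 .
\]
The good points form a set $\Omega_F$ that is open relative to $F$.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item Every $x\in\Omega_F$ satisfies $Ax\le b+4k\one$.
\item Every $x\in[0,1]^N$ with $Ax\le b$ is good for the whole cube.
\item If $F'\subseteq F$ is a face of positive dimension, then $\Omega_F\cap F'\subseteq\Omega_{F'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item follows from Lemma~\ref{lem:slack}(1). For the second, Lemma~\ref{lem:slack}(2) shows that the light rows have positive slack and that each row contributes at most $\frac18\diag(q_i)$ in the order $\preceq$. By~\eqref{eq:clip}, $\lmax\le1/4$, and so $\Phi\le3/8$.

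Now let $x\in\Omega_F\cap F'$. A row that is light in $F$ is light in $F'$. Its slack does not decrease and the entries of $q_i$ do not increase. A row that is heavy in $F$ satisfies $a_i\cdot x<b_i+1$. It either stays heavy, or becomes light and falls under Lemma~\ref{lem:slack}(2). Thus the first two conditions of goodness hold in $F'$.

Let $\tilde M$ be $M^{F'}(x)$ with the contribution of each newly light row replaced by $\frac18\diag(q_i^{F'})$. Then $M^{F'}(x)\preceq\tilde M$. Moreover, $\tilde M$ is non-negative and entrywise at most a principal submatrix of $M^F(x)$. Hence $\Phi^{F'}(x)\le\Phi^F(x)<1$.\qed
\end{proof}

\paragraph{Safe Directions.}
We measure how deep a point lies in $F$ by $\rho(x)=\prod_{j\in U}x_j(1-x_j)$, which vanishes exactly on $\partial F$. To round a single point, one safe direction would be enough. To round a path, we need a subspace of safe directions so large that any two such subspaces share a line.

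\begin{lemma}\label{lem:directions}
Let $F$ have dimension $n\ge30$, and let $x\in\Omega_F$ lie in the interior of $F$. There is a subspace $W_x\subseteq\RR^U$ of dimension greater than $n/2$ such that every $w\in W_x$ satisfies the following.
\begin{enumerate}
\item $\nabla\rho(x)\cdot w=0$, and $a_i\cdot w=0$ for all heavy rows $i$.
\item If $\Phi^F(x)\ge7/8$, then at $t=0$ the function $t\mapsto\Phi^F(x+tw)$ has first derivative $0$ and second derivative at most $-\|w\|_2^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item imposes at most $n/k+1$ linear equations on $w$. We may therefore assume that $\Phi^F(x)\ge7/8$. Let $\lambda$ be the largest eigenvalue of $M=M^F(x)$, and let $v$ be a corresponding unit eigenvector. Then $3/4\le\lambda<1$.

In the rest of the proof, $i$ ranges over the light rows with $\tau_i>0$. Put $M_0=\sum_iq_iq_i^\top/s_i^4$. The matrix $M-M_0$ is positive semidefinite, does not depend on $x$, and has norm at most $1/4$. In particular, $\lmax(M_0)<1$. With~\eqref{eq:clip}, this gives
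\begin{equation}\label{eq:count}
\sum_i\frac{k^2\tau_i^4}{s_i^4}=\one^\top M_0\one\le n
\qquad\text{and}\qquad
\tr M_0\le\sum_i\frac{k\tau_i^4}{s_i^4}\le\frac nk .
\end{equation}
Call $i$ \emph{dangerous} if $s_i<200\tau_i$. A dangerous row contributes more than $16$ to the first sum in~\eqref{eq:count}, so there are at most $n/16$ such rows. By the trace bound, $M_0$ has at most $4n/k$ eigenvalues above $1/4$. By Weyl's inequality, $M$ has at most $4n/k$ eigenvalues above $1/2$.

The slacks are quadratic functions:
\[
s_i(x+tw)=s_i+t\,g_i\cdot w+\frac{t^2}{\tau_i}\sum_jq_{ij}w_j^2,
\qquad\text{where}\quad g_{ij}=-c_{ij}-\frac{q_{ij}}{\tau_i}(1-2x_j).
\]
Since $|c_{ij}|\le\tau_i$, we have $g_{ij}^2\le4q_{ij}$. The derivatives of $M^F(x+tw)$ at $t=0$ are
\[
M'=-4\sum_i\frac{g_i\cdot w}{s_i^5}\,q_iq_i^\top,\qquad
M''=\sum_i\Bigl(\frac{20(g_i\cdot w)^2}{s_i^6}-\frac{8}{s_i^5\tau_i}\sum_jq_{ij}w_j^2\Bigr)q_iq_i^\top .
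\]
We impose three further groups of linear equations on $w$:
\begin{itemize}
\item $\sum_j(1-2x_j)w_j=0$;
\item $g_i\cdot w=0$ for every dangerous row $i$;
\item $M'v$ is orthogonal to the eigenvectors of $M$ with eigenvalue above $1/2$.
\end{itemize}
These are at most $1+n/16+4n/k$ equations. The last group includes $v^\top M'v=0$, so $\lambda'=0$. Together with the first equation, this makes the first derivative of $\Phi^F$ vanish. The last term of $\Phi^F$ has second derivative $-\|w\|_2^2/N$, so it remains to ensure that $\lambda''\le0$.

In~\eqref{eq:perturb}, every term with a non-zero numerator has denominator at least $1/4$. Hence $\lambda''\le v^\top M''v+8\|M'v\|_2^2$. Let $Q$ be the matrix with columns $q_i/s_i^2$. Then $QQ^\top=M_0$, so $Q$ has operator norm at most $1$. We have $M'v=Q\alpha$ with $\alpha_i=-4(g_i\cdot w)(q_i\cdot v)/s_i^3$. Thus $\|M'v\|_2^2\le\sum_i\alpha_i^2$, and
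\[
\lambda''\le\sum_i\frac{(q_i\cdot v)^2}{s_i^5}
\Bigl(\frac{148(g_i\cdot w)^2}{s_i}-\frac8{\tau_i}\sum_jq_{ij}w_j^2\Bigr).
\]
The terms of the dangerous rows are non-positive. For the other rows, $148/s_i\le0.74/\tau_i$. Write $\nu_i=(q_i\cdot v)^2/(s_i^5\tau_i)$. We obtain $\lambda''\le w^\top(P-D)w$, where
\[
P=0.74\sum_{i\text{ not dangerous}}\nu_i\,g_ig_i^\top,\qquad
D=8\sum_{i\text{ not dangerous}}\nu_i\diag(q_i).
\]
The matrix $P$ is positive semidefinite, $D$ is diagonal, and $P_{jj}\le0.37D_{jj}$ for all $j$. If $D_{jj}=0$, then row and column $j$ of $P$ vanish. On the remaining coordinates, $D^{-1/2}PD^{-1/2}$ is positive semidefinite with trace at most $0.37n$. It therefore has at most $0.37n$ eigenvalues above $1$. We require $D^{1/2}w$ to be orthogonal to the corresponding eigenvectors. This gives $w^\top Pw\le w^\top Dw$, and so $\lambda''\le0$.

Altogether, we imposed at most $(5/k+1/16+0.37)n+2\le0.433n+2<n/2$ equations.\qed
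\end{proof}

\paragraph{Moving a Path.}
We can now push a path out of the interior of a face.

\begin{lemma}\label{lem:deform}
Let $F$ have dimension $n\ge30$, and let $p,p'\in\partial F$ be joined by a continuous path in $\Omega_F$. Then they are joined by a polygonal path in $\Omega_F$ each of whose segments lies in a facet of $F$.
\end{lemma}
\begin{proof}
By compactness, there is $\varphi\in(7/8,1)$ such that the given path lies in
\[
Z=\{x\in\Omega_F:\ \Phi^F(x)\le\varphi\text{ and }a_i\cdot x\le b_i+\varphi\text{ for all heavy }i\}.
\]
The set $Z$ is compact, because the slacks of light rows are bounded away from zero on it. Indeed, $\lmax<1$ implies $s_i^4\ge\|q_i\|_2^2$, and the slack is constant if $q_i=0$.

Fix $\eta>0$. We first show that $p$ and $p'$ are joined by a path in $Z$ on which $\rho\le\eta$. The set $K=\{x\in Z:\rho(x)\ge\eta/2\}$ is compact and lies in the interior of $F$. Choose $\delta>0$ so small that the closed $\delta$-neighbourhood of $K$, taken in the affine hull of $F$, lies in $\Omega_F\setminus\partial F$. On this neighbourhood, the derivatives of $\Phi^F$ of order at most three are bounded. After decreasing $\delta$, we may assume that all $x\in K$ and $w\in W_x$ with $0<\|w\|_2\le\delta$ satisfy
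\begin{equation}\label{eq:step}
\Phi^F(x+w)<\varphi\qquad\text{and}\qquad\rho(x+w)\le e^{-4\|w\|_2^2}\rho(x).
\end{equation}
For the first inequality, use uniform continuity if $\Phi^F(x)<7/8$, and otherwise Taylor's theorem with Lemma~\ref{lem:directions}(2). The second follows from $\nabla\rho(x)\cdot w=0$, since $\ln(t(1-t))$ has second derivative at most $-8$ on $(0,1)$. Vectors of $W_x$ do not change the heavy rows, so $x+w\in Z$.

Suppose that $p$ and $p'$ are joined by a path in $Z$ on which $\rho\le r$. We construct one on which $\rho\le\max\{\eta,e^{-\delta^2}r\}$. Cut the path into finitely many pieces on each of which $\rho$ varies by less than $\eta/2$. Keep the pieces on which $\rho\le\eta$; they include the first and the last. Every maximal run of other pieces is a path $\gamma\colon[0,1]\to K$ with $\rho\le\eta$ at both ends. We replace each such run as follows.

Let $S_t=\{w\in W_{\gamma(t)}:\|w\|_2=\delta\}$. Each sphere $S_t$ is path-connected. \emph{Any two of these spheres intersect}, because the subspaces have dimension greater than $n/2$. By~\eqref{eq:step} and the compactness of $S_t$, all $t'$ in some neighbourhood of $t$ satisfy
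\begin{equation}\label{eq:nearby}
\gamma(t')+w\in Z\quad\text{and}\quad\rho(\gamma(t')+w)<e^{-\delta^2}r
\qquad\text{for every }w\in S_t .
\end{equation}
By the Lebesgue number lemma, there are $0=t_0<\dots<t_\ell=1$ and spheres $S^1,\dots,S^\ell$ from this family such that~\eqref{eq:nearby} holds for all $w\in S^j$ and $t'\in[t_{j-1},t_j]$. Put $S^0=S_0$ and $S^{\ell+1}=S_1$, and choose $w^j\in S^j\cap S^{j+1}$ for $j=0,\dots,\ell$.

The new path goes straight from $\gamma(0)$ to $\gamma(0)+w^0$. On each interval $[t_{j-1},t_j]$, it follows $\gamma(t)+w(t)$, where $w(t)$ moves within $S^j$ from $w^{j-1}$ to $w^j$. Finally, it goes straight from $\gamma(1)+w^\ell$ to $\gamma(1)$. By~\eqref{eq:step}, the two straight parts lie in $Z$ and have $\rho\le\eta$. The rest is covered by~\eqref{eq:nearby}. Since $\delta$ does not depend on $r$, finitely many repetitions give a path in $Z$ on which $\rho\le\eta$.

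Now project this path onto $\partial F$ along rays from the centre of $F$. Each of its points has a free coordinate with $x_j(1-x_j)\le\eta^{1/n}$. So for small $\eta$ the projection is well defined and continuous, and the largest distance by which it moves a point tends to zero with $\eta$. It fixes $p$ and $p'$. As $Z$ is a compact subset of the relatively open set $\Omega_F$, a sufficiently small $\eta$ gives a path from $p$ to $p'$ in $\Omega_F\cap\partial F$.

Finally, let $x\in\Omega_F\cap\partial F$. Every sufficiently close point of $\partial F$ shares a facet with $x$, and the segment between them lies in $\Omega_F$. Hence being joined by a polygonal path of the required kind is an equivalence relation on $\Omega_F\cap\partial F$ with relatively open classes. Our path is connected, so it lies in one class.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:komlos}]
Assume that $y\ne y'$. Call a polygonal path from $y$ to $y'$ an \emph{$n$-path} if each of its segments is assigned an $n$-dimensional face $F$ and lies in $\Omega_F$. By Lemma~\ref{lem:good}(2), the straight segment is an $N$-path.

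Take an $n$-path with $n\ge30$, and divide it into maximal runs of segments assigned the same face. Consider a run with face $F$. Each of its ends is a vertex of the cube or also lies in a different $n$-dimensional face. In both cases, it lies in $\partial F$. We apply Lemma~\ref{lem:deform} to every run. By Lemma~\ref{lem:good}(3), the result is an $(n-1)$-path.

Thus there is an $n$-path with $n\le29$. Each of its faces contains a good point. By Lemma~\ref{lem:good}(1) and $|a_{ij}|\le1$, all vertices $z$ of these faces satisfy $Az\le b+(4k+29)\one$, and $4k+29<10^6$. Consecutive faces intersect, so they share a vertex. The first contains $y$, the last contains $y'$, and the vertices of each face are connected by flips. This gives the flip path.\qed
\end{proof}

\begin{theorem}\label{thm:sqrt}
Every instance of house degree at most $d\ge1$ admits a relocation with peak excess at most $10^6\sqrt{2d}$.
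\end{theorem}
\begin{proof}
Mark all edges in Lemma~\ref{lem:encode}, so that $d'=0$. Divide $A$ and $b$ by $\sqrt{2d}$ and apply Theorem~\ref{thm:komlos}.\qed
\end{proof}

\subsection{Few Jumps}

The deformation above may lengthen the path enormously. If the columns are bounded in the $\ell_1$-norm, a different method gives a path that is almost as short as possible.

\begin{theorem}\label{thm:bf}
Let $A$ be a rational matrix whose columns have $\ell_1$-norm at most $1$. Let $y$ and $y'$ be $0/1$ solutions of $Az\le b$ that differ in $n$ coordinates, and let $\eps\in(0,1]$ be rational. In polynomial time, we can find a flip path from $y$ to $y'$ of length at most $(1+\eps)n$ whose points all satisfy
\[
Az\le b+\bigl(150+8\log(1/\eps)\bigr)\one .
\]
\end{theorem}

We use the rounding argument of Beck and Fiala~\cite{BF} in the following form.

\begin{lemma}\label{lem:round}
Let a rational point $x$ of the cube, a rational matrix $B$ with columns of $\ell_1$-norm at most $2$, and $r$ rational linear forms be given. In polynomial time, we can find a point $x'$ in the smallest face containing $x$ such that $x'$ has at most $2r$ fractional coordinates, the $r$ forms have the same values at $x$ and $x'$, and $\|B(x'-x)\|_\infty\le4$.
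\end{lemma}
\begin{proof}
Suppose that the current point has $f>2r$ fractional coordinates. Fewer than $f/2$ rows of $B$ have $\ell_1$-norm above $4$ on these coordinates. So some non-zero vector supported on these coordinates is annihilated by those rows and by the $r$ forms. Move along it until another coordinate becomes integral, and repeat. A row of $B$ keeps its value until its $\ell_1$-norm on the fractional coordinates is at most $4$. After that, it changes by at most $4$ in total.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bf}]
Assume that $n\ge1$. We maintain a polygonal path from $y$ to $y'$, initially a single segment. For a segment $\sigma$, let $F(\sigma)$ be the smallest face containing it and $U(\sigma)$ the set of free coordinates of this face. The \emph{mass} of row $i$ in $\sigma$ is $\mu_i(\sigma)=\sum_{j\in U(\sigma)}|a_{ij}|$. We write $\mu_i$ for the mass in the initial segment, so that $\sum_i\mu_i\le n$. Row $i$ is \emph{open} in $\sigma$ if $\mu_i(\sigma)>90$. A segment is \emph{live} if some row is open in it.

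\paragraph{The Algorithm.}
Let $\Lambda=40/\eps$. We proceed in rounds $\ell=0,1,2,\dots$ In round $\ell$, row $i$ is \emph{early} if $\mu_i/2^\ell>\Lambda$, \emph{late} if $\mu_i/2^\ell\le1$, and \emph{relaxed} otherwise. A segment \emph{protects} the rows that are open in it and not relaxed. Masses, liveness, and protection are always evaluated at the start of the round. A round has two steps.
\begin{enumerate}
\item To each inner breakpoint of the path, apply Lemma~\ref{lem:round} with $B=A$. The forms are the rows protected by either of the two adjacent segments.
\item For each live segment $\sigma$, let $p,p'$ be its ends after the first step. Let $J$ be the set of coordinates in which $p$ and $p'$ are integral and different. On the cube, the function
\[
\beta_i(x)=\sum_{j\in J}|a_{ij}|\,|x_j-p_j|
\]
is affine. Let $B$ consist of the rows of $A$ and the linear parts of all $\beta_i$. Apply Lemma~\ref{lem:round} to $(p+p')/2$ with this $B$, taking as forms the rows protected by $\sigma$. Insert the resulting point $z$ between $p$ and $p'$. We call $pz$ and $zp'$ the \emph{children} of $\sigma$.
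\end{enumerate}
The first step can only shrink the face of a segment, and the faces of its children are contained in that face. So a segment that is not live never becomes live again. In particular, at most $2^\ell$ segments are live in round $\ell$.

We stop after the first round without live segments. Nothing is protected in that round, so its first step makes all breakpoints integral. We then traverse each segment $\sigma$ by flipping the coordinates of $U(\sigma)$ in any order.

\paragraph{Violation.}
At the start of a round, let $\omega_i$ be the number of earlier rounds in which row $i$ was relaxed. We claim that every segment $\sigma$ and row $i$ satisfy the following.
\begin{itemize}
\item If $i$ is open in $\sigma$, then $a_i\cdot x\le b_i+8\omega_i$ at both ends $x$ of $\sigma$.
\item Otherwise, $a_i\cdot x\le b_i+8\omega_i+90$ for all $x\in F(\sigma)$.
\end{itemize}
This holds initially. The second alternative persists because faces only shrink. Suppose that $i$ is open in $\sigma$. If $i$ is protected, neither rounding changes its value. If $i$ is relaxed, each of the two roundings adds at most $4$, and $\omega_i$ grows by one. Hence the first bound holds at the ends of both children. If $i$ is not open in a child, its value varies by at most $90$ over the face of that child. This proves the claim.

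A row is relaxed in at most $\lceil\log\Lambda\rceil$ rounds, and no row is open at the end. The final path therefore violates each inequality by at most $90+8\lceil\log(40/\eps)\rceil\le150+8\log(1/\eps)$.

\paragraph{Length.}
When $\sigma$ is split, let $\Delta(\sigma)$ be the set of coordinates that are fractional in at least one of $p,z,p'$. Any other coordinate is free in at most one child. Hence the split increases $\sum_\sigma|U(\sigma)|$ by at most $|\Delta(\sigma)|$. After any number of rounds, let $T$ be the sum of $|\Delta(\sigma)|$ over all splits so far. It suffices to prove that $T\le\eps n$.

Within one round, let $\alpha(\sigma)$ be the number of rows protected by $\sigma$. After the first step, a breakpoint between $\sigma$ and $\sigma'$ has at most $2\alpha(\sigma)+2\alpha(\sigma')$ fractional coordinates, and it takes part in at most two splits. The point inserted into $\sigma$ has at most $2\alpha(\sigma)$ fractional coordinates. So the round adds at most $10\sum_\sigma\alpha(\sigma)$ to $T$. Let $P_{\mathrm{early}}$ and $P_{\mathrm{late}}$ count the triples of a completed round, a segment, and a row protected by it that is early or late, respectively. Then
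\begin{equation}\label{eq:T}
T\le10(P_{\mathrm{early}}+P_{\mathrm{late}}),\qquad
P_{\mathrm{early}}\le\sum_i\ \sum_{\ell:\,2^\ell<\mu_i/\Lambda}2^\ell\le\frac{2n}\Lambda .
\end{equation}

To bound $P_{\mathrm{late}}$, we show that masses are nearly halved. Put $\delta_i=\sum_{j\in\Delta(\sigma)}|a_{ij}|$, so that $\sum_i\delta_i\le|\Delta(\sigma)|$. A free coordinate of $pz$ outside $\Delta(\sigma)$ belongs to $J$ and has $|z_j-p_j|=1$. Hence $\mu_i(pz)\le\beta_i(z)+\delta_i$. Symmetrically, $\mu_i(zp')\le\beta_i(p')-\beta_i(z)+\delta_i$. By Lemma~\ref{lem:round}, $\beta_i(z)$ is within $4$ of $\beta_i(p')/2$, and $\beta_i(p')\le\mu_i(\sigma)$. The mass of row $i$ in each child is therefore at most
\begin{equation}\label{eq:half}
\mu_i(\sigma)/2+4+\delta_i .
\end{equation}
At the start of round $\ell$, consider the potential
\[
\Psi_\ell=\sum_{\sigma\text{ live}}\ \sum_i\bigl(\mu_i(\sigma)-\mu_i/2^\ell-48\bigr)^+ .
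\]
It is non-negative, and $\Psi_0=0$. Fix a live segment $\sigma$ and a row $i$, and put $e=\mu_i(\sigma)-\mu_i/2^\ell$. This pair contributes $(e-48)^+$ to $\Psi_\ell$. By~\eqref{eq:half}, row $i$ in the two children contributes at most $(e-88)^++2\delta_i$ to $\Psi_{\ell+1}$. If $i$ is late and open in $\sigma$, then $e>88$, and so $(e-88)^+=(e-48)^+-40$. Summing over all splits and rows gives $0\le2T-40P_{\mathrm{late}}$. Substituting into~\eqref{eq:T}, we get $T\le20n/\Lambda+T/2$. Thus $T\le40n/\Lambda=\eps n$.

\paragraph{Running Time.}
From round $\lceil\log n\rceil$ on, every row is late, so each split increases $P_{\mathrm{late}}$. Since $P_{\mathrm{late}}\le T/20\le n$ at all times, there are $\Oh{n}$ splits and $\Oh{n}$ rounds. The directions in Lemma~\ref{lem:round} solve homogeneous systems whose coefficients are, up to sign, entries of $A$ or zero. We can choose them integral and of polynomial encoding length. Each move then multiplies a common denominator of all breakpoints by an integer of polynomial length, and each midpoint at most doubles it. All numbers thus keep polynomial length.\qed
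\end{proof}

\begin{theorem}\label{thm:short}
Let $d\ge1$, and let $\eps\in(0,1]$ be rational. For every instance with a $d$-degenerate topology, we can find in polynomial time a relocation with at most $(1+\eps)|\pi\setminus\pi'|$ jumps and peak excess at most $d\,(301+16\log(1/\eps))$.
\end{theorem}
\begin{proof}
Orient the topology with out-degrees at most $d$, and mark the edges that leave houses. Lemma~\ref{lem:encode} applies with $d'=d$. Divide $A$ and $b$ by $2d$ and use Theorem~\ref{thm:bf}.\qed
\end{proof}

A topology of house degree at most $d$ is $d$-degenerate, so Theorem~\ref{thm:short} covers the instances of Theorem~\ref{thm:sqrt}. Each refugee who moves travels only between one old and one new house, and does so an odd number of times. Consequently, at most an $\eps/2$ fraction of them move more than once.

\subsection{Restricting the Topology}

On planar topologies, nobody has to move twice. We use Tijdeman's solution of the chairman assignment problem~\cite{Tij}. It orders any partitioned $n$-element set, in polynomial time, so that for each part $X$ and each $t$, the number of elements of $X$ among the first $t$ differs from $t|X|/n$ by less than $1$.

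\begin{theorem}\label{thm:planar}
For every instance with a planar topology, we can find in polynomial time a relocation with exactly $|\pi\setminus\pi'|$ jumps and peak excess at most $15$.
\end{theorem}
\begin{proof}
Orient $G$ with out-degrees at most $2$. Let $G^*$ be the simple graph on $I$ in which two inhabitants are adjacent if some house points to both. A subdivision of $G^*$ is a subgraph of $G$, so $G^*$ is planar. Orient it with out-degrees at most $3$.

Houses that point to the same set of inhabitants form a \emph{class}. The \emph{owner} of a class that points to two inhabitants is the head of their edge in $G^*$. A class that points to one inhabitant is owned by that inhabitant, and the class that points to nobody gets a dummy owner. The classes with a common owner form a \emph{group}. The houses that point to an inhabitant $h$ are then those of the group of $h$ and of at most three further classes.

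Let $n=|\pi\setminus\pi'|\ge1$. We order $\pi\setminus\pi'$ by using Tijdeman's theorem twice. It first assigns the $n$ positions to the groups, and then the positions of each group to its classes. In every prefix, a group deviates from its proportional share by less than $1$, and a class by less than $2$. So the number of houses pointing to $h$ deviates by less than $7$. Order $\pi'\setminus\pi$ in the same way. The $t$-th jump goes from the $t$-th house of the first order to the $t$-th house of the second.

Counted over the houses that point to $h$, the load after $t$ jumps differs by less than $14$ from a convex combination of the corresponding loads in $\pi$ and $\pi'$. It is thus less than $\ub(h)+14$. At most two other houses are adjacent to $h$, and loads are integers. Hence the excess is at most $15$.\qed
\end{proof}

\section{Beyond Upper-Bounds}

Theorems~\ref{thm:komlos} and~\ref{thm:bf} allow negative entries, so lower-bounds can be added by appending the rows of $-A$. For example, suppose that the house degree is at most $d$ and that every inhabitant approves an arbitrary interval of loads. Then any two approved housings of the same size are linked by a relocation in which each load stays within $2\cdot10^6\sqrt d$ of its interval. The same device gives a Steinitz theorem in which vectors may be taken back.

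\begin{corollary}\label{cor:steinitz}
Let $v_1,\dots,v_n\in\RR^m$ have sum zero. In each of the following cases, there are sets $\emptyset=S_0,S_1,\dots,S_L=[n]$, with consecutive sets differing in one element, such that $\|\sum_{j\in S_t}v_j\|_\infty\le C$ for all $t$.
\begin{enumerate}
\item All $\|v_j\|_2\le1$, and $C=\sqrt2\cdot10^6$.
\item The vectors are rational, all $\|v_j\|_1\le1$, and $C=300+16\log(1/\eps)$ for a rational $\eps\in(0,1]$. Here we can also ensure that $L\le(1+\eps)n$ and find the sets in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the matrix with columns $(v_j,-v_j)$, divided by $\sqrt2$ in the first case and by $2$ in the second. Apply Theorem~\ref{thm:komlos} or Theorem~\ref{thm:bf} with $b=0$, $y=0$, and $y'=\one$.\qed
\end{proof}

The first case contains the Koml\'os conjecture. Let $v_1,\dots,v_n$ be any vectors of Euclidean norm at most one, where $n$ is even after adding a zero vector if necessary. Let $\bar v$ be their mean, and apply the corollary to the vectors $(v_j-\bar v)/2$. Some $S_t$ has exactly $n/2$ elements. Its sum is one quarter of $\sum_{j\in S_t}v_j-\sum_{j\notin S_t}v_j$, so this signed sum has bounded maximum norm.

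\section{Conclusions}

With exact upper-bounds, acceptable housings can be cut off from one another, and recognising this is \textsf{PSPACE}-complete. For house degree $d$, a temporary excess of $\Oh{\sqrt d}$ per inhabitant connects all acceptable housings of a given size, and no smaller order of excess does so in general. An excess of $\Oh{d\log(2/\eps)}$ also makes nearly shortest relocations easy to compute.

Two questions remain. First, we do not know whether excess $\Oh{\sqrt d}$ can always be combined with polynomially many jumps. Second, our general theorems allow repeated moves. Whether an excess depending only on $d$ suffices when each refugee moves at most once is a one-sided case of the Steinitz problem for sparse vectors, and we answer it only for planar topologies. We have also made no effort to reduce the constants, which are far too large for practical use.

Finally, our relocations are directed by a planner. They show what jumps can reach, which limits what any strategic dynamics can achieve. It would be interesting to learn which of these housings refugees reach when each of them moves only in her own interest.

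\begin{thebibliography}{99}

\bibitem{AEGISV}
Agarwal, A., Elkind, E., Gan, J., Igarashi, A., Suksompong, W., Voudouris, A.A.: Schelling games on graphs. Artificial Intelligence \textbf{301}, 103576 (2021)

\bibitem{AT}
Altschuler, D.J., Tikhomirov, K.: Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238 (2026)

\bibitem{Ban}
Banaszczyk, W.: On series of signed vectors and their rearrangements. Random Structures \& Algorithms \textbf{40}(3), 301--316 (2012)

\bibitem{BJ}
Bansal, N., Jiang, H.: Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk. In: STOC 2026, pp. 432--442 (2026)

\bibitem{BN}
Bansal, N., Nikolov, A.: Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140 (2026)

\bibitem{BRS}
Bansal, N., Rohwedder, L., Svensson, O.: Flow time scheduling and prefix Beck--Fiala. In: STOC 2022. arXiv:2202.02217

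\bibitem{BF}
Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Applied Mathematics \textbf{3}(1), 1--8 (1981)

\bibitem{Cho}
Chobanyan, S.: Convergence a.s. of rearranged random series in Banach space and associated inequalities. In: Probability in Banach Spaces 9, pp. 3--29. Birkh\"auser (1994)

\bibitem{DKT}
Delacr\'etaz, D., Kominers, S.D., Teytelboym, A.: Matching mechanisms for refugee resettlement. American Economic Review \textbf{113}(10), 2689--2717 (2023)

\bibitem{DESV}
Deligkas, A., Eiben, E., Schierreich, \v{S}., Voudouris, A.A.: Network allocation games with anonymous preferences. arXiv:2607.23248 (2026)

\bibitem{FF}
Federer, H., Fleming, W.H.: Normal and integral currents. Annals of Mathematics \textbf{72}(3), 458--520 (1960)

\bibitem{GFL1}
Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total variation. arXiv:2609.11189 (2026)

\bibitem{GFL2}
Guo, S., Fang, E.X., Lu, J.: Vector balancing in polynomial time. arXiv:2609.23540 (2026)

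\bibitem{GGKKS}
Gupta, A., Gurunathan, V., Krishnaswamy, R., Kumar, A., Singla, S.: Online discrepancy with recourse for vectors and graphs. In: SODA 2022. arXiv:2111.06308

\bibitem{Hak}
Hakimi, S.L.: On the degrees of the vertices of a directed graph. Journal of the Franklin Institute \textbf{279}(4), 290--308 (1965)

\bibitem{HD}
Hearn, R.A., Demaine, E.D.: PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theoretical Computer Science \textbf{343}(1--2), 72--96 (2005)

\bibitem{HJ}
Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)

\bibitem{IKOSUY}
Ito, T., Kami\'nski, M., Ono, H., Suzuki, A., Uehara, R., Yamanaka, K.: On the parameterized complexity for token jumping on graphs. In: TAMC 2014, pp. 341--351 (2014)

\bibitem{KKMN}
Kam, J., Kamali, S., Miller, A., Nishimura, N.: Reconfiguration of multisets with applications to bin packing. arXiv:2405.05535 (2024)

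\bibitem{KL}
Karingula, S.R., Lovett, S.: An elementary proof of the Koml\'os conjecture. arXiv:2609.20979 (2026)

\bibitem{Kato}
Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)

\bibitem{Kin}
Kintali, S.: On the fixed-order strong Koml\'os conjecture. Manuscript (2026), as reported in~\cite{KL}

\bibitem{KS}
Knop, D., Schierreich, \v{S}.: Host community respecting refugee housing. In: AAMAS 2023. arXiv:2302.13997

\bibitem{Sch}
Schierreich, \v{S}.: Towards more realistic models for refugee integration: Anonymous refugee housing with upper-bounds. arXiv:2308.09501 (2023)

\bibitem{Tij}
Tijdeman, R.: The chairman assignment problem. Discrete Mathematics \textbf{32}(3), 323--330 (1980)

\bibitem{UNHCR}
United Nations High Commissioner for Refugees: Global trends: Forced displacement in 2021 (2022)

\end{thebibliography}
\end{document}
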